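\documentclass[10pt]{article}
\usepackage{fullpage,parskip}
\usepackage{amsmath,amsthm,amssymb,mathtools,bm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bw}{\bm{w}}
\newcommand{\ba}{\bm{a}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\tail}{\mathrm{tail}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}

\title{The Optimal Polynomial-Time Error for Agnostic Active Learning\\ of Index Models with Linear Sample Complexity}
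\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Lipschitz single index model $f(\langle\bw,\bx\rangle)$ in $\R^d$ can be learned agnostically from $\tilde O(d)$ actively chosen labels, with no assumption on the data. The known algorithms require the exact solution of a non-convex problem. We determine which guarantees of the form $\alpha\|f(\bX\bw)-\by\|^2+\eps\|\bX\bw\|^2$ remain possible in polynomial time, when the learner may return any predictor. The answer is one inequality about pairs of random variables with equal mean and variance. It covers every Lipschitz link and every number of indices.

We prove two matching results. First, a single polynomial-time algorithm, which reads $O(d\log^2n)$ labels and is not told the link, attains all guarantees permitted by the inequality simultaneously, up to an arbitrarily small constant slack. Second, under a standard conjecture on detecting non-Gaussian directions, every other guarantee requires $d^{2-o(1)}$ labels in polynomial time, even with adaptive queries and a known link. As a consequence, the best factor $\alpha$ is $(1+o(1))/(27\eps)$ for the ReLU and $(1+o(1))/(16\eps)$ for an unknown monotone link. Among links with one-sided derivatives at the origin, a finite factor is available for every $\eps$ exactly when the link is monotone or V-shaped. In particular, none is available for GELU once $\eps$ is small. Our main tool is a form of calibration that holds in the positive semidefinite order.
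\end{abstract}

\section{Introduction}
In active regression, a learner sees a data matrix $\bX\in\R^{n\times d}$ and pays for each entry it reads from a target vector $\by\in\R^n$. This models applications such as surrogate modeling for differential equations, where one label costs one numerical simulation. Surrogates are rarely exact, so these applications call for the \emph{agnostic} setting: $\by$ is arbitrary, and the learner must compete with the best fit in a model class. For linear models the problem is well understood. A $(1+\eps)$-approximation needs $\Theta(d/\eps)$ labels and can be found in polynomial time \citep{CP19}.

For non-linear models, recent work gives nearly optimal label bounds but does not bound the running time. This paper asks how much accuracy is lost when the learner must be economical in both labels and time.

\subsection{Single and Multi-Index Models}
A $k$-index model is a function $\bx\mapsto f(\bW^\top\bx)$, with weights $\bW\in\R^{d\times k}$ and a link $f:\R^k\to\R$. The case $k=1$ is a single index model, or a single neuron. A neural network with $k$ units in its first layer is a $k$-index model. We write $\Lip^k$ for the $1$-Lipschitz links on $\R^k$ with $f(0)=0$. Other Lipschitz constants can be absorbed into $\bW$. Our starting point is the following result, which improved on \citet{GHM23}.

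\begin{theorem}[\citealp{GTX24}]\label{thm:prior}
Let $f\in\Lip^1$ and let $\bw^\star$ minimize $\|f(\bX\bw)-\by\|^2$. From $\tilde O(d/\eps^2)$ labels one can find $\hat\bw$ such that, with probability $0.99$,
\[
\|f(\bX\hat\bw)-\by\|^2\le C\|f(\bX\bw^\star)-\by\|^2+\eps\|\bX\bw^\star\|^2 .
\]
With $O(\log^2n)$ times as many labels, the link can be optimized over $\Lip^1$ as well.
\end{theorem}

The constant $C$ has since been reduced to $1+\eps$, for known links by \citet{LT25} and for unknown links by \citet{ILTW26}. All of these algorithms assume an oracle for non-convex regression. \citet{GTX24} leave open both the computational question and the extension to multi-index models.

The proof of Theorem~\ref{thm:prior} works for any fixed comparator in place of $\bw^\star$, and we study the guarantee in that form. We also allow \emph{improper} learners, which return an arbitrary vector of predictions. We say that $\hat\by\in\R^n$ is \emph{$(\alpha,\eps)$-accurate} for $f$ if\footnote{For the ReLU, the two forms agree up to constants. Append the rows $\pm\sqrt{\eps/C}\,\bx_i$ with label $0$. This adds $(\eps/C)\|\bX\bw\|^2$ to the loss, and the bound of Theorem~\ref{thm:prior} on the new instance implies $(4C,4\eps)$-accuracy on the old one.}
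\begin{equation}\label{eq:goal}
\|\hat\by-\by\|^2\le\alpha\|f(\bX\bW)-\by\|^2+\eps\|\bX\bW\|^2\qquad\text{for all }\bW .
\end{equation}

\subsection{Comparison to Non-active Supervised Learning}
Efficient distribution-free algorithms have mostly been developed for monotone links, beginning with GLMtron and Isotron \citep{KKKS11}. The closest result to ours is due to \citet{GGKS23}. For labels in $[0,1]$, data with bounded second moments and weights of norm at most $B$, they compete with all monotone Lipschitz links and obtain error $O(B\sqrt{\OPT})$. In our terms this is the trade-off $\alpha=O(1/\eps)$. They ask for a tight characterization of the achievable error. \citet{DKMR22} give evidence against constant-factor approximation of a single neuron, but do not identify the right trade-off.

Much more is known when the data are Gaussian and the model is well specified. There, efficient learning from $\tilde O(d)$ samples is believed to be possible exactly when the label affects the conditional mean or variance of $\langle\bw,\bx\rangle$ \citep{MM19,DPLB24}. We show that a quantitative version of this rule governs arbitrary data and arbitrary labels.

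\subsection{Our Results}
Call two finitely supported random vectors $U,U'$ in $\R^k$ \emph{twins} if they have the same mean and the same covariance matrix.

\begin{definition}[Admissible pair]\label{def:adm}
For $f\in\Lip^k$, $\alpha\ge1$ and $\eps\in[0,1]$, let
\[
r(U,y)=\big(\alpha\,\E(f(U)-y)^2+\eps\,\E\|U\|^2\big)^{1/2}.
\]
The pair $(\alpha,\eps)$ is \emph{admissible} for $f$ if
\begin{equation}\label{eq:adm}
|y-y'|\le r(U,y)+r(U',y')\qquad\text{for all twins $U,U'$ and all $y,y'\in\R$}.
\end{equation}
We write $\alpha_f(\eps)\in[1,\infty]$ for the least admissible $\alpha$.
\end{definition}

The definition involves neither the data nor the dimension $d$. Our first result is that one algorithm attains every admissible guarantee.

\begin{theorem}\label{thm:upper}
For every $\delta\in(0,1)$ there is an algorithm that reads $C_\delta\, d\log^2n$ entries of $\by$ non-adaptively, runs in time $C_\delta\,\mathrm{poly}(n,d)$, and returns $\hat\by\in\R^n$. With probability at least $0.99$, the bound
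\[
\|\hat\by-\by\|^2\le(1+\delta)\,\alpha\,\|f(\bX\bW)-\by\|^2+(\eps+\delta\alpha)\,\|\bX\bW\|^2
\]
holds simultaneously for all $k$, all $f\in\Lip^k$, all $(\alpha,\eps)$ admissible for $f$, and all $\bW\in\R^{d\times k}$. One can take $C_\delta=\exp(O(\delta^{-2}\log(2/\delta)))$.
\end{theorem}

Our second result is a converse. It rests on Conjecture~\ref{conj}, which says that a hidden subspace on which the data match three Gaussian moments cannot be detected efficiently from $d^{2-\Omega(1)}$ samples. Lemma~\ref{lem:lowdeg} verifies this for low-degree polynomial tests.

\begin{theorem}\label{thm:lower}
Assume Conjecture~\ref{conj}. Let $f\in\Lip^k$, suppose that $(\alpha,\eps)$ is not admissible for $f$, and let $\xi\in(0,1)$. No polynomial-time algorithm that reads at most $d^{2-\xi}$ labels returns an $(\alpha,\eps)$-accurate vector with probability $0.99$ on all inputs. The algorithm may know $f$ and may choose its queries adaptively.
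\end{theorem}

Thus $\alpha_f(\eps)$ is the optimal trade-off for efficient learners, and it is the same for all label budgets from $\tilde O(d)$ to $d^{2-\xi}$. In this range, neither adaptivity nor knowledge of the link improves it. The criterion can be evaluated with sharp constants.

\begin{theorem}\label{thm:values}
As $\eps\to0$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item For the ReLU, $\alpha_f(\eps)=(1+o(1))/(27\eps)$.
\item The supremum of $\alpha_f(\eps)$ over monotone $f\in\Lip^1$ is $(1+o(1))/(16\eps)$.
\end{enumerate}
In contrast, the link $f(u)=\|u\|$ has $\alpha_f(0)\le2$ for every $k$.
\end{theorem}

In particular, the constant factor in Theorem~\ref{thm:prior} cannot be kept in polynomial time, even for a ReLU and an improper learner. Optimizing over $\eps$ shows that, when $\OPT$ is small relative to $\|\bX\bw^\star\|^2$, the best efficient error is
\[
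\Big(\tfrac{2}{\sqrt{27}}+o(1)\Big)\sqrt{\OPT}\,\|\bX\bw^\star\|\ \text{ for the ReLU},\qquad
\Big(\tfrac12+o(1)\Big)\sqrt{\OPT}\,\|\bX\bw^\star\|\ \text{ for monotone links}.
\]
So the square-root rate of \citet{GGKS23} is optimal among learners with subquadratic sample size.

We can also say which links are learnable at all. Call $f:\R\to\R$ \emph{V-shaped} if $f$ or $-f$ is non-increasing up to some point and non-decreasing after it, and $\liminf_{|u|\to\infty}|f(u)/u|>0$.

\begin{theorem}\label{thm:class}
Let $f\in\Lip^1$ have one-sided derivatives at $0$. Then $\alpha_f(\eps)<\infty$ for every $\eps>0$ if and only if $f$ is monotone or V-shaped.
\end{theorem}

The activations GELU and SiLU are neither. For them, efficient learners with subquadratically many labels suffer error $\Omega(\|\bX\bw\|^2)$ on some inputs, even when the loss of the comparator $\bw$ is an arbitrarily small constant multiple of $\|\bX\bw\|^2$.

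\paragraph{Technical contributions in Theorem~\ref{thm:upper}.}
The algorithm never fits a model. It distributes the rows among $O_\delta(\log n)$ cells so that, within a cell, the label says almost nothing about the first two moments of $\bx$. It then predicts a constant in each cell. For any $\bW$, the laws of $\bW^\top\bx$ given different labels are nearly twins, so \eqref{eq:adm} bounds the variance of the label in the cell.

Finding the cells is a multicalibration problem \citep{HKRR18} with two difficulties. The tests $\langle\bw,\bx\rangle^2$ span a space of dimension $\Theta(d^2)$, and each may be concentrated on a $1/d$ fraction of the rows. Also, the labels are unbounded and live at many scales. We handle the first difficulty by calibrating in the semidefinite order, with a relative slack that absorbs the sampling variance (Lemma~\ref{lem:cal}). We handle the second by making the scale part of the forecast.

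\paragraph{Technical contributions in Theorem~\ref{thm:lower}.}
A violation of \eqref{eq:adm} gives two laws which, after one common affine map, match two Gaussian moments. Rare outliers repair the third moment at no cost in squared loss. Hiding the result in a random subspace yields an instance where no efficient learner beats a constant prediction. Neither step loses a constant factor, so the two theorems meet exactly.

\subsection{Additional Discussion of Related Work}
Conditional first and second moments of $\bx$ given $y$ are the basis of sliced inverse regression and its variants \citep{Li91,CW91}. The principle that a calibrated predictor can compete under many losses at once is due to \citet{GKRSW22}; see \citet{GORSS24} for real labels. We choose forecasts by the minimax argument of Hart, reported in \citet{FV98} and adapted to multicalibration by \citet{GJNPR22}. We combine it with matrix exponential weights \citep{TRW05}. Moment matching in a hidden direction goes back to \citet{DKS17}, and our passage from testing to improper learning with few samples follows \citet{DLS13}. For Gaussian data, \citet{DKM26} give an efficient query algorithm for the ReLU with nearly optimal label complexity.

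\section{Notation}
We use $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_{\mathrm{op}}$ for the operator norm, $\|\cdot\|_1$ for the trace norm, and $\preceq$ for the semidefinite order. The rows of $\bX$ are $\bx_1,\dots,\bx_n$, and $f(\bX\bW)$ has entries $f(\bW^\top\bx_i)$. The notation $a\lesssim b$ hides a universal constant. Running time counts arithmetic operations. The algorithm computes matrix exponentials and solves small linear programs. We describe these steps as exact, and inverse polynomial precision suffices.

\section{Preliminaries}
Our guarantees depend only on the column space of $\bX$. We therefore assume that $\bX$ has orthonormal columns, so that $\|\bX\bW\|=\|\bW\|$ and the leverage score of row $i$ is $\|\bx_i\|^2$. Let $\kappa$ be a small constant multiple of $\delta$, and set
\[
\theta=\kappa^2,\qquad \gamma=\kappa^4,\qquad \rho=\kappa^{14},\qquad q=4\lceil\kappa^{-2}\rceil .
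\]

\subsection{Sampling and the scale of the labels}
Let $\ell_i=(\|\bx_i\|^2+1/n)^{1/2}$. All labels are drawn independently from the distribution $p_i=\ell_i^2/(d+1)$, a mixture of leverage score sampling and uniform sampling. A few samples cannot reveal $\|\by\|$, but they do give the following substitute.

\begin{lemma}[Scale]\label{lem:scale}
From $O(d/\gamma)$ labels one can compute $R\ge0$ such that, with probability $0.995$,
\[
R^2\le\|\by\|^2/\gamma\qquad\text{and}\qquad\sum_{i:\,|y_i|>R\ell_i}\|\bx_i\|^2\le4\gamma .
\]
\end{lemma}
\begin{proof}
Let $g(R)=\sum_i\min(y_i^2/R^2,\ell_i^2)$, extended continuously to $R=0$, and let $\hat g$ be its importance-weighted estimate. Both are continuous and decrease to $0$, and $\hat g(R)$ is an average of independent terms in $[0,d+1]$. Return $R=0$ if $\hat g(0)\le2\gamma$, and otherwise a solution of $\hat g(R)=2\gamma$.

If $g(0)>4\gamma$, choose $R_1$ with $g(R_1)=4\gamma$. A Chernoff bound gives $\hat g(R_1)>2\gamma$, so $R>R_1$. Hence $g(R)\le4\gamma$ in all cases, which implies the second claim. Next let $R_2\ge0$ be least with $g(R_2)\le\gamma$. A Chernoff bound gives $\hat g(R_2)<2\gamma$. So either $R=0$, or $R<R_2$ and $\gamma<g(R)\le\|\by\|^2/R^2$.
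\end{proof}

If $R=0$, the algorithm returns $\hat\by=0$. Restricting to the support of $\by$ gives $\|\by\|\le\|f(\bX\bW)-\by\|+2\sqrt\gamma\|\bW\|$, which proves Theorem~\ref{thm:upper} in this case. From now on $R>0$. The \emph{censored label} $\tilde y_i$ equals $y_i$ if $|y_i|\le R\ell_i$, and equals $\infty$ otherwise. It lies in $\mathcal Y_i=[-R\ell_i,R\ell_i]\cup\{\infty\}$.

\subsection{Cells}
Let $s_0=\kappa R/\sqrt n$. A \emph{scale} is either $0$ or a number $2^js_0\le3R$ with $j\ge0$ an integer. Each scale divides $\R\cup\{\infty\}$ into \emph{bins}.
\begin{itemize}
\item At scale $0$, the bins are $\R$ and the \emph{tail bin} $\{\infty\}$.
\item At scale $s>0$, the bins are $q$ equal intervals that partition $[-s,s]$, and the tail bin $\{|y|>s\}$, which contains $\infty$. Endpoints are assigned so that $\{|y|>s/2\}$ is a union of bins. We call these bins \emph{outer}.
\end{itemize}

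\begin{definition}[Cell]
A cell is a pair $c=(s,\pi)$, where $s$ is a scale and $\pi$ assigns a multiple of $\rho$ in $[0,1]$ to each bin of that scale. We require $\pi_\tail\ge\theta/2$ if $s=0$, and $\pi_\tail\le\theta$ if $s>0$. If $s>s_0$, we also require $\sum_{b\text{ outer}}\pi_b\ge\theta/2$. The cell is \emph{available} to row $i$ if $s\le2R\ell_i$.
\end{definition}

A cell is a coarse forecast of the distribution of a label. Its \emph{prediction} $\hat y_c$ is the $\pi$-weighted average of the midpoints of its $q$ intervals. We set $\hat y_c=0$ if $s=0$ or if all these weights vanish. Note that $|\hat y_c|\le s$. Let $J$ be the number of pairs $(c,b)$ where $b$ is a bin of $c$. Then $J\le(1/\rho)^{O(q)}\log n$.

\begin{lemma}\label{lem:cell}
For every distribution $\nu$ on $\mathcal Y_i$ there is a cell $(s,\pi)$, available to row $i$, with $|\nu(b)-\pi_b|\le\rho$ for all its bins $b$.
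\end{lemma}
\begin{proof}
If $\nu(\infty)\ge\theta$, take $s=0$. Otherwise take the least positive scale with $\nu(|y|>s)<\theta$. Some scale lies in $[R\ell_i,2R\ell_i]$, so $s\le2R\ell_i$. If $s>s_0$, minimality gives $\nu(|y|>s/2)\ge\theta$. Round each $\nu(b)$ down to a multiple of $\rho$. The result is a cell because $(q+1)\rho\le\theta/2$.
\end{proof}

\section{Main Results}

\subsection{The algorithm}
For a row $i$ and a cell $c=(s,\pi)$, let $\ba_{i,c}=(s/R,\bx_i)\in\R^{d+1}$. Suppose that each row has a probability distribution $\lambda_i$ over its available cells. Define
\[
A_c=\sum_i\lambda_i(c)\,\ba_{i,c}\ba_{i,c}^\top,\qquad
A_{c,b}=\sum_{i:\,\tilde y_i\in b}\lambda_i(c)\,\ba_{i,c}\ba_{i,c}^\top .
\]
These sums run over all rows, including those whose labels are never read. The following lemma, proved in Section~\ref{sec:cal}, is the main ingredient.

\begin{lemma}[Semidefinite calibration]\label{lem:cal}
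Let $\tau\in(0,1)$. From $T=O(d\log(Jd)/(\rho\tau))$ labels and in time $\mathrm{poly}(n,d,J,T)$, one can compute $\lambda_1,\dots,\lambda_n$ such that, with probability $0.995$, every cell $c=(s,\pi)$ and every bin $b$ of $c$ satisfy
\[
\pm\,(A_{c,b}-\pi_bA_c)\preceq3\rho A_c+\tau\bI .
\]
\end{lemma}

The algorithm computes $R$, applies Lemma~\ref{lem:cal} with $\tau=\rho\kappa^6/J$, and returns
\[
\hat y_i=\sum_c\lambda_i(c)\,\hat y_c .
\]
Since $d\le n$, its label count and running time are as stated in Theorem~\ref{thm:upper}. To bound its error, we first extend \eqref{eq:adm} from two labels to many.

\begin{lemma}\label{lem:helly}
Let $(\alpha,\eps)$ be admissible for $f$. Take finitely many pairwise twins $U_b$, reals $y_b$ and weights $n_b>0$, and let $\bar y$ be the weighted mean of the $y_b$. Then $\sum_bn_b(y_b-\bar y)^2\le\sum_bn_b\,r(U_b,y_b)^2$.
\end{lemma}
\begin{proof}
By \eqref{eq:adm}, the intervals with centers $y_b$ and radii $r(U_b,y_b)$ meet pairwise. So they have a common point $t$, and $\sum_bn_b(y_b-\bar y)^2\le\sum_bn_b(y_b-t)^2\le\sum_bn_b\,r(U_b,y_b)^2$.
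\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Condition on the events of Lemmas~\ref{lem:scale} and~\ref{lem:cal}. The rest of the argument is deterministic. Fix $f$, an admissible pair $(\alpha,\eps)$ and $\bW$. Put
\[
u_i=\bW^\top\bx_i,\qquad \loss=\|f(\bX\bW)-\by\|^2,\qquad\Lambda=\|\by\|+\|\bW\|,\qquad\Gamma=R^2+\|\bW\|^2 .
\]
Then $\Gamma\le\Lambda^2/\kappa^4$, so $J\tau\Gamma\le\rho\kappa^2\Lambda^2$.

\textbf{Consequences of calibration.} For $c=(s,\pi)$ let
\[
n_c=\sum_i\lambda_i(c),\qquad V_c=\sum_i\lambda_i(c)\|u_i\|^2,\qquad M_c=\sum_i\lambda_i(c)\,(s,u_i)(s,u_i)^\top .
\]
Define $n_{c,b},V_{c,b},M_{c,b}$ by restricting these sums to $\tilde y_i\in b$. Conjugate Lemma~\ref{lem:cal} by the block diagonal matrix with blocks $R$ and $\bW$. Since $\pm B\preceq B'$ implies $\|B\|_1\le\tr B'$, we obtain
\begin{align}
|n_{c,b}-\pi_bn_c|\,s^2&\le3\rho\,n_cs^2+\tau\Gamma,\label{eq:c1}\\
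|V_{c,b}-\pi_bV_c|&\le3\rho\,V_c+\tau\Gamma,\label{eq:c2}\\
\|M_{c,b}-\pi_bM_c\|_1&\le3\rho\,(n_cs^2+V_c)+\tau\Gamma.\label{eq:c3}
\end{align}
Let $\Sigma=\sum_{c=(s,\pi)}n_cs^2$. Cells of scale $s_0$ contribute at most $\kappa^2R^2$ to $\Sigma$. In a cell of larger scale, every row in an outer bin has $|y_i|>s/2$. For censored rows this follows from availability. Summing \eqref{eq:c1} over the outer bins gives $(\theta/4)\,n_cs^2\le4\sum_i\lambda_i(c)y_i^2+(q+1)\tau\Gamma$. Hence
\begin{equation}\label{eq:sigma}
\Sigma\lesssim\Lambda^2/\kappa^2 .
\end{equation}

\textbf{Passing to exact twins.} Give the pair $(i,c)$ mass $\lambda_i(c)$, and view $y=y_i$, $u=u_i$ and $P=\hat y_c$ as functions on this measure space. Their norms below are $L^2$ norms. By convexity, $\|\hat\by-\by\|\le\|P-y\|$. Using auxiliary randomness, we construct $P',y',u'$ with
\begin{gather}
\|P'-y'\|^2\le\alpha\|f(u')-y'\|^2+\eps\|u'\|^2,\label{eq:ideal}\\
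\|P-P'\|+\|y-y'\|+\|u-u'\|\lesssim\kappa(\Lambda+\|P\|).\label{eq:close}
\end{gather}
Call a cell of positive scale \emph{main} if $n_cs^2>\tau\Gamma/\rho$ and $n_cs^2>\kappa^2V_c$. Call a bin \emph{main} if it is a non-tail bin of a main cell and $\pi_b\ge\sqrt\rho$. We split the space into four parts and verify \eqref{eq:ideal} and \eqref{eq:close} on each.

\emph{(a) Cells of scale $0$.} Set $(P',y',u')=(0,y,0)$. This satisfies \eqref{eq:ideal} because $\alpha\ge1$ and $f(0)=0$. Only $u$ changes. By \eqref{eq:c2}, $(\theta/4)V_c\le V_{c,\tail}+\tau\Gamma$. By Lemma~\ref{lem:scale}, the squared change is therefore at most $(4/\theta)(4\gamma\|\bW\|^2+J\tau\Gamma)\lesssim\kappa^2\Lambda^2$.

\emph{(b) Tail bins at positive scales.} Again set $(P',y',u')=(0,y,0)$. By \eqref{eq:c1}, \eqref{eq:c2} and $|\hat y_c|\le s$, the squared changes in $P$ and $u$ total at most $2\theta(\|P\|^2+\|\bW\|^2)+2J\tau\Gamma$.

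\emph{(c) The remaining bins that are not main.} Set $(P',y',u')=(0,0,u)$, so that \eqref{eq:ideal} is trivial. Here $|y|,|P|\le s$. By \eqref{eq:c1} and \eqref{eq:sigma}, each squared change is at most
\[
J\tau\Gamma/\rho+\kappa^2\|\bW\|^2+q(\sqrt\rho+4\rho)\Sigma\lesssim\kappa^2\Lambda^2 .
\]

\emph{(d) Main bins.} Fix a main cell $c$. Let $y'$ be the midpoint of the bin containing $y$, so $|y-y'|\le s/q$. Let $P'$ be the average of the midpoints of the main bins, with weights $n_{c,b}$. By \eqref{eq:c1}, $|n_{c,b}/n_c-\pi_b|\le4\rho$ for every bin. So the weights $\pi_b$ that define $P$ total at least $1/2$, and they differ from the weights $n_{c,b}/n_c$ that define $P'$ by $O(q\sqrt\rho)$ in total. Hence $|P-P'|\lesssim q\sqrt\rho\,s$.

Let $N=M_c/(n_cs^2)$ and $N_b=M_{c,b}/(n_{c,b}s^2)$. These are the second moment matrices of $(1,u/s)$ on the cell and on the bin. We have $\tr N\le2\kappa^{-2}$, so \eqref{eq:c3} gives $\|N_b-N\|_1\lesssim\sqrt\rho\,\kappa^{-2}$ for a main bin. The mean of $u/s$ on the cell has norm at most $\kappa^{-1}$. It follows that the means of $u/s$ on the bin and on the cell differ by $O(\sqrt\rho\,\kappa^{-2})$, and the covariances differ by $O(\sqrt\rho\,\kappa^{-3})$ in trace norm.

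By Lemma~\ref{lem:correct}, we can replace $u$ on each main bin by a vector $u'$ that has exactly the mean and covariance of $u$ on the whole cell. The mean squared change is $O(\sqrt\rho\,\kappa^{-3}s^2)$. The laws of $u'$ on the main bins of $c$ are now twins, so Lemma~\ref{lem:helly} gives \eqref{eq:ideal}. Over all main cells, the squared changes total
\[
O(q^{-2}+q^2\rho+\sqrt\rho\,\kappa^{-3})\,\Sigma\lesssim\kappa^2\Lambda^2 .
\]

\textbf{Conclusion.} Combining \eqref{eq:ideal}, \eqref{eq:close} and the Lipschitz property,
\[
\|P-y\|\le(\alpha\loss+\eps\|\bW\|^2)^{1/2}+O(\kappa\sqrt\alpha\,\Lambda)+O(\kappa\|P\|).
\]
Here we used that $\|P\|$ entered only the bound on $\|P-P'\|$, so that term carries no factor $\sqrt\alpha$. We have $\|P\|\le\|P-y\|+\Lambda$ and $\Lambda\le\sqrt\loss+2\|\bW\|$. Absorbing $O(\kappa)\|P-y\|$ into the left side and squaring gives
\[
\|P-y\|^2\le\alpha\loss+\eps\|\bW\|^2+O(\kappa)\,\alpha\,(\loss+\|\bW\|^2).
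\]
This is the claim, since $\kappa$ is a small multiple of $\delta$.
\end{proof}

\subsection{The lower bound}
Consider the following testing problem. Fix $k$, a number $\sigma\in(0,1)$, probabilities $\omega_0,\omega_1>0$ that sum to one, and laws $\nu_0,\nu_1$ on $\R^k$. Each $\nu_b$ is a finite mixture of Gaussians with covariance $\sigma^2\bI$, and agrees with $\mathcal N(0,\bI_k)$ in all moments of degree at most three. We observe $n$ samples $(\bz,b)\in\R^d\times\{0,1\}$ with $b\sim\omega$.
\begin{itemize}
\item \emph{Null.} The samples are independent, and $\bz\sim\mathcal N(0,\bI_d)$ is independent of $b$.
\item \emph{Planted.} A matrix $\bV\in\R^{d\times k}$ with orthonormal columns is drawn uniformly, and the samples are independent given $\bV$. Given $b$, we have $\bV^\top\bz\sim\nu_b$, and the component of $\bz$ orthogonal to $\bV$ is an independent standard Gaussian.
\end{itemize}

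\begin{conjecture}\label{conj}
For all such parameters and every constant $\xi>0$, no polynomial-time test on $n=\lceil d^{2-\xi}\rceil$ samples is correct with probability $0.9$ in both cases for all large $d$.
\end{conjecture}

This is the labeled form of the usual conjecture for non-Gaussian component analysis, for which there are statistical query and sum-of-squares lower bounds \citep{DKS17,DKPP24}. Each $\nu_b$ has bounded density relative to the Gaussian. By rejection sampling, the conjecture therefore follows from the conjectured hardness of detecting Gaussian index models of generative exponent at least four; see \citet{DPLB24} for $k=1$. Because $\sigma$ is constant, lattice-based methods for noiseless data do not apply.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since \eqref{eq:adm} fails, there are twins $U_0,U_1$, labels $y_0,y_1$ and numbers $r_b>r(U_b,y_b)$ with $r_0+r_1<|y_0-y_1|$. Set $\omega_0=r_1/(r_0+r_1)$ and $\omega_1=r_0/(r_0+r_1)$. Then
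\begin{equation}\label{eq:gap}
\omega_0r_0^2+\omega_1r_1^2=r_0r_1<\omega_0\omega_1(y_0-y_1)^2\eqqcolon v .
\end{equation}
Note that $v$ is the variance of $y_b$ for $b\sim\omega$.

\textbf{The hidden laws.} Let $m$ and $K$ be the common mean and covariance. By Lemma~\ref{lem:correct}, $U_b=m+K^{1/2}Z_b$, where $Z_b$ is finitely supported with mean zero and covariance $\bI$. For a large $t$, replace $Z_b$ by $-tZ_b$ with probability $1/(1+t^3)$. The result has mean zero, third moment tensor zero, and covariance $\frac{t^3+t^2}{t^3+1}\bI$. Rescale it to a vector $Z_b'$ with covariance $\bI$.

Let $\nu_b$ be the law of $Z_b''=\sqrt{1-\sigma^2}\,Z_b'+\sigma G$, where $G$ is an independent standard Gaussian. These laws satisfy the conditions of the conjecture. Also $Z_b''\to Z_b$ in $L^2$ as $t\to\infty$ and $\sigma\to0$. So we can fix $t$ and $\sigma$ with $r(m+K^{1/2}Z_b'',\,y_b)\le r_b$ for both values of $b$.

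\textbf{The test.} Given $n=\lceil d^{2-\xi/2}\rceil$ samples $(\bz_i,b_i)$, run the learner on the rows $(1,\bz_i)\in\R^{d+1}$ with labels $y_{b_i}$. Answer ``planted'' if $\|\hat\by-\by\|^2\le n(r_0r_1+v)/2$.

In the planted case, take the comparator with $\bW^\top(1,\bz)=m+K^{1/2}\bV^\top\bz$. By \eqref{eq:gap} and the law of large numbers, the right side of \eqref{eq:goal} is at most $n(r_0r_1+o(1))$ with probability $1-o(1)$. So the test is correct with probability $0.99-o(1)$.

In the null case, the learner reads $o(n)$ labels. Condition on $\bX$, on the learner's randomness and on the labels it has read. This fixes $\hat\by$, and the unread labels remain independent with variance $v$. Clipping $\hat\by$ to the interval between $y_0$ and $y_1$ can only reduce its error. Hoeffding's inequality then gives $\|\hat\by-\by\|^2\ge n(v-o(1))$ with probability $1-o(1)$. The test is again correct, which contradicts Conjecture~\ref{conj}.
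\end{proof}

These instances have two-valued labels and identity second moment matrix. The same proof applies to non-active learners judged by population error: train on $d^{2-\xi}$ of the samples and test on the rest. Theorems~\ref{thm:values} and~\ref{thm:class} concern only Definition~\ref{def:adm}, and we prove them in Appendices~\ref{app:values} and~\ref{app:class}.

\section{Proof of the semidefinite calibration lemma}\label{sec:cal}
A \emph{test} is a triple $\zeta=(c,b,\varsigma)$, where $c=(s,\pi)$ is a cell, $b$ is one of its bins and $\varsigma\in\{\pm1\}$. We write $c(\zeta)$ for its cell, and set
\[
e_\zeta(y)=\varsigma\,(\mathbf 1[y\in b]-\pi_b)\in[-1,1],\qquad \eta=\frac{\rho}{40d},\qquad N_0=2J(d+1).
\]
For each test we maintain a symmetric $(d+1)\times(d+1)$ matrix $S_\zeta$, initially zero. The procedure has $T$ rounds.

\paragraph{Step 1: Choosing the forecasts.}
At the start of round $t$, let $H_\zeta=\exp(\eta S_\zeta)$. For each row $i$, choose a distribution $\lambda_i^t$ on its available cells such that
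\begin{equation}\label{eq:forecast}
\sum_\zeta\lambda_i^t(c(\zeta))\,\big(e_\zeta(y)-\rho\big)\,\ba_{i,c(\zeta)}^\top H_\zeta\,\ba_{i,c(\zeta)}\le0\qquad\text{for all }y\in\mathcal Y_i .
\end{equation}
The left side depends on $y$ only through the bins that contain it. So this is a finite zero-sum game with $O(J)$ strategies on each side. Against any distribution $\nu$ of $y$, the cell from Lemma~\ref{lem:cell} has $\E_\nu e_\zeta(y)\le\rho$ for all its tests. As $H_\zeta\succeq0$, its expected payoff is at most zero. By the minimax theorem $\lambda_i^t$ exists, and a linear program finds it.

Next draw $i\sim p$ and read its label. For each test, add $B_\zeta^t$ to $S_\zeta$, where
\[
Q_\zeta^t=\frac{\lambda_i^t(c(\zeta))}{p_i}\,\ba_{i,c(\zeta)}\ba_{i,c(\zeta)}^\top,\qquad
B_\zeta^t=\big(e_\zeta(\tilde y_i)-2\rho\big)\,Q_\zeta^t .
\]
The output is $\lambda_i=\frac1T\sum_t\lambda_i^t$. The sampled indices do not depend on the labels, so the queries are non-adaptive.

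\paragraph{Step 2: The slack absorbs the variance.}
For an available cell, $\|\ba_{i,c}\|^2\le5\ell_i^2\le10d\,p_i$. Hence $0\preceq Q_\zeta^t\preceq10d\,\bI$. It follows that $\eta\|B_\zeta^t\|_{\mathrm{op}}\le1$ and $\eta^2(B_\zeta^t)^2\preceq40d\,\eta^2Q_\zeta^t=\eta\rho\,Q_\zeta^t$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\begin{equation}\label{eq:exp}
\exp(\pm\eta B_\zeta^t)\preceq\bI\pm\eta B_\zeta^t+\eta\rho\,Q_\zeta^t .
\end{equation}

\paragraph{Step 3: Calibration on the sample.}
Let $\Phi=\sum_\zeta\tr\exp(\eta S_\zeta)$, which starts at $N_0$. We use the Golden--Thompson inequality $\tr e^{A+B}\le\tr(e^Ae^B)$. Together with \eqref{eq:exp}, it shows that round $t$ increases $\Phi$ by at most
\[
\eta\sum_\zeta\big(e_\zeta(\tilde y_i)-\rho\big)\tr(H_\zeta Q_\zeta^t).
\]
By \eqref{eq:forecast} this is at most zero. So, with certainty,
\begin{equation}\label{eq:sample}
\sum_tB_\zeta^t\preceq\frac{\log N_0}{\eta}\,\bI\qquad\text{for every }\zeta .
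\end{equation}

\paragraph{Step 4: From the sample to all rows.}
Let $\E_t$ denote expectation conditioned on the earlier rounds, and put
\[
G_\zeta^t=\E_t\big[B_\zeta^t-\rho Q_\zeta^t\big]=\sum_{i=1}^n\lambda_i^t(c(\zeta))\,\big(e_\zeta(\tilde y_i)-3\rho\big)\,\ba_{i,c(\zeta)}\ba_{i,c(\zeta)}^\top .
\]
By \eqref{eq:exp} and $\log A\preceq A-\bI$, we have $\log\E_t\exp(-\eta B_\zeta^t)\preceq-\eta G_\zeta^t$. For a fixed symmetric $A$ and a random symmetric $B$, Lieb's theorem gives $\E\tr e^{A+B}\le\tr\exp(A+\log\E e^B)$ \citep{Tropp12}. Therefore
\[
\sum_\zeta\tr\exp\Big(\eta\sum_{t'\le t}\big(G_\zeta^{t'}-B_\zeta^{t'}\big)\Big)
\]
is a supermartingale that starts at $N_0$. With probability $0.995$ it ends at no more than $200N_0$. On this event, \eqref{eq:sample} gives, for every test $\zeta=(c,b,\varsigma)$,
\[
\varsigma\,(A_{c,b}-\pi_bA_c)-3\rho A_c=\frac1T\sum_tG_\zeta^t\preceq\frac{2\log(200N_0)}{\eta T}\,\bI .
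\]
Taking $T=\lceil80d\log(200N_0)/(\rho\tau)\rceil$ proves Lemma~\ref{lem:cal}.\qed

\section{Conclusion}
With nearly linearly many labels, what an efficient learner can guarantee for an index model is determined by two moments, and one algorithm is optimal for all links. The upper bound is unconditional. The lower bound assumes Conjecture~\ref{conj} and stops at $d^2$ labels. We do not know the optimal trade-off for larger polynomial budgets, even for the ReLU. It is also open whether a single algorithm can serve all links with only a polynomial dependence on $1/\delta$.

\appendix

\section{Tools from Probability}

\begin{lemma}[Moment correction]\label{lem:correct}
Let $U$ be finitely supported in $\R^k$, with mean $m$ and covariance $K$. On an enlarged probability space, $U=m+K^{1/2}Z$ for a finitely supported $Z$ with mean zero and covariance $\bI$. For any $m'$ and any $K'\succeq0$, the vector $U'=m'+K'^{1/2}Z$ has mean $m'$ and covariance $K'$, and
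\[
\E\|U-U'\|^2\le\|m-m'\|^2+\|K-K'\|_1 .
\]
\end{lemma}
\begin{proof}
Let $Z$ be $(K^{+})^{1/2}(U-m)$ plus the projection of an independent random sign vector onto $\ker K$. Then $\E\|U-U'\|^2=\|m-m'\|^2+\|K^{1/2}-K'^{1/2}\|^2$. The last term is at most $\|K-K'\|_1$ by the inequality of \citet{PS70}.
\end{proof}

The next computation is standard. We include it as evidence for Conjecture~\ref{conj} in the exact form that we use.

\begin{lemma}[Low-degree bound]\label{lem:lowdeg}
In the setting of Conjecture~\ref{conj}, let $F$ be a polynomial of degree at most $D$ in $\bz_1,\dots,\bz_n$, with arbitrary dependence on $b_1,\dots,b_n$. If $nD=o(d^2)$, then
\[
|\E_{\mathrm{planted}}F-\E_{\mathrm{null}}F|\le o(1)\cdot(\Var_{\mathrm{null}}F)^{1/2}.
\]
\end{lemma}
\begin{proof}
Given $\bV$, the likelihood ratio of one sample is $h_b(\bV^\top\bz)$, where $h_b$ is the bounded density of $\nu_b$ relative to the Gaussian. The Hermite components $h_b^{(j)}$ vanish for $j=1,2,3$. For an independent copy $\bV'$, let $\varrho=\|\bV^\top\bV'\|_{\mathrm{op}}\le1$. Then $|\E_{\bz} h_b^{(j)}(\bV^\top\bz)h_b^{(j)}(\bV'^\top\bz)|\le\varrho^j\|h_b^{(j)}\|^2$. Each entry of $\bV^\top\bV'$ is distributed as a coordinate of a random unit vector, so $\E\varrho^{4t}\le(C_kt/d)^{2t}$.

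Let $L$ be the projection of the full likelihood ratio onto degree at most $D$. Each of its terms involves at most $D/4$ samples. With $\chi=\sum_b\omega_b\|h_b-1\|^2$,
\[
\|L\|^2-1\le\sum_{1\le t\le D/4}\binom nt\chi^t\,\E\varrho^{4t}\le\sum_{t\ge1}\big(O(nD/d^2)\big)^t=o(1).
\]
The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\section{Proof of the sharp constants, Theorem~\ref{thm:values}}\label{app:values}
For twins $U,U'$ and labels $y\ge y'$, write
\[
m=\E U,\quad v=\E\|U\|^2,\quad \Delta=y-y',\quad a^2=\E(f(U)-y)^2,\quad b^2=\E(f(U')-y')^2,
\]
with $a,b\ge0$. Let $r=\sqrt{\alpha a^2+\eps v}+\sqrt{\alpha b^2+\eps v}$. Admissibility means that $\Delta\le r$ always holds. Note that $a+b\le r/\sqrt\alpha$.

\subsection{The ReLU}
\paragraph{Upper bound.} We claim that $\Delta\le a+b+(a\sqrt v)^{1/2}$. Assume that $\Delta'=\Delta-a-b$ is positive. Since $f\ge0$ we have $y'\ge-b$, and so $y\ge\Delta'>0$. Then $\Pr[U<0]\le a^2/y^2$, and the Cauchy--Schwarz inequality gives $\E\max(-U,0)\le a\sqrt v/y$. Therefore
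\[
y-a-a\sqrt v/y\le m\le\E f(U')\le y'+b .
\]
This gives $\Delta'\le a\sqrt v/\Delta'$, which is the claim.

Put $s=\sqrt{\eps v}$. From $\sqrt{\alpha a^2+s^2}+s\le r$ we get $\alpha\eps a^2v\le s^2(r^2-2rs)\le r^4/27$. So $(\alpha,\eps)$ is admissible whenever
\[
\alpha^{-1/2}+(27\alpha\eps)^{-1/4}\le1 .
\]

\paragraph{Lower bound.} Suppose that $\alpha\eps<1/27$, and let $p=9\eps$. Take $y=1$. Let $U=1$ with probability $1-p$, and $U=-(1-p)/p$ otherwise. Then $m=0$, $v\le1/p$ and $a^2=p$. Take $y'=0$, and let $U'$ be the mean-zero variable supported on $\{t,-v/t\}$, where $t>0$. It is a twin of $U$, and $b\le t$. As $t\to0$, the limit of $r$ is at most $\sqrt{9\alpha\eps+1/9}+1/3<1=\Delta$.

\subsection{Monotone links}
\paragraph{Upper bound.} We may assume that $f$ is non-decreasing and that $U,U'$ are independent. Then
\begin{align*}
\max(\Delta-a-b,0)^2&\le\E(f(U)-f(U'))^2\le\E(f(U)-f(U'))(U-U')\\
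&=\E(f(U)-y)(U-m)+\E(f(U')-y')(U'-m)\le(a+b)\sqrt v .
\end{align*}
Also $r^2\ge\alpha(a+b)^2+4\eps v\ge4\sqrt{\alpha\eps}\,(a+b)\sqrt v$. So $(\alpha,\eps)$ is admissible whenever
\begin{equation}\label{eq:mono}
\alpha^{-1/2}+(16\alpha\eps)^{-1/4}\le1 .
\end{equation}

\paragraph{Lower bound.} Let $f$ clip its argument to $[-\frac12,\frac12]$, and let $p=\sqrt{\eps/(4\alpha)}\le\frac12$. Let $U=\frac12$ with probability $1-p$, and $U=-(1-p)/(2p)$ otherwise. Then $m=0$, so $U'=-U$ is a twin of $U$. With $y=\frac12$ and $y'=-\frac12$ we have $a^2=b^2=p$ and $v\le1/(4p)$. Hence $r\le2(\alpha\eps)^{1/4}$, which is less than $\Delta=1$ when $\alpha\eps<1/16$.

\subsection{The norm}
Let $f(u)=\|u\|$. If $y\ge0$, the triangle inequality in $L^2$ gives $|\sqrt v-y|\le a$. If $y<0$, then $a^2\ge v+y^2\ge(\sqrt v-y)^2/2$. The same bounds hold for $y'$ and $b$. So $\Delta\le\sqrt2\,(a+b)$, and $(2,0)$ is admissible.\qed

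\section{Proof of the classification of links, Theorem~\ref{thm:class}}\label{app:class}
Recall that $f$ is \emph{quasi-convex} if $f(b)\le\max(f(a),f(c))$ whenever $a<b<c$. A continuous quasi-convex function is monotone, or non-increasing up to some point and non-decreasing after it.

\subsection{Necessity}
Suppose that $f$ is neither monotone nor V-shaped. It suffices to find labels $y\ne y'$ and a sequence of twins, with second moments bounded by some $v$, along which $\E(f(U)-y)^2+\E(f(U')-y')^2\to0$. Then \eqref{eq:adm} fails for every $\alpha$ once $\eps<(y-y')^2/(4v)$.

\paragraph{Case 1: $f(u_j)/u_j\to0$ along a sequence with $|u_j|\to\infty$.}
Since $f$ is continuous and not monotone, there are a point $m$ and two levels $y\ne y'$, each attained on both sides of $m$. This gives two-point variables $U,U'$ with mean $m$ such that $f(U)=y$ and $f(U')=y'$. Say $\Var U\le\Var U'$.

Replace $U$ by $u_j$ with probability $(\Var U'-\Var U)/u_j^2$. As $j\to\infty$, the mean and variance of the new variable tend to those of $U'$, and its squared loss tends to $0$. Lemma~\ref{lem:correct} makes it an exact twin of $U'$ by a change that vanishes in $L^2$.

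\paragraph{Case 2: $\liminf_{|u|\to\infty}|f(u)/u|>0$.}
Replacing $f$ by $-f$ if needed, assume that $f(u)\to+\infty$ as $u\to+\infty$. The function $f$ is not quasi-convex, so there are points $a<b<c$ and levels with $\max(f(a),f(c))<y<y'<f(b)$. By continuity, $f$ takes the values $y,y',y,y'$ at some points $u_1<u_2<u_3<u_4$.

The third divided difference at these points annihilates quadratics, and its coefficients alternate in sign. After normalization, their absolute values define twins supported on $\{u_1,u_3\}$ and on $\{u_2,u_4\}$. Both have zero loss.

\subsection{Sufficiency}
Monotone links are covered by \eqref{eq:mono}. So let $f$ be V-shaped and not monotone. We may assume that $f$ is quasi-convex and tends to $+\infty$ in both directions.

Suppose that for some $\eps>0$ there are violations $(U_j,U_j',y_j,y_j')$ of \eqref{eq:adm} with $\alpha_j\to\infty$. Let $\Delta_j=|y_j-y_j'|$. Divide the variables and labels by $\Delta_j$, keeping their names, and put $f_j(u)=f(\Delta_ju)/\Delta_j$. Then
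\[
|y_j-y_j'|=1,\qquad\E U_j^2\le1/\eps,\qquad\E(f_j(U_j)-y_j)^2+\E(f_j(U_j')-y_j')^2\to0 .
\]
In particular the labels are bounded. Pass to a subsequence along which $f_j\to g$ locally uniformly, $y_j\to y$, $y_j'\to y'$, and $U_j,U_j'$ converge in law to $U,U'$. Then $g$ is quasi-convex, $g(U)=y$ and $g(U')=y'$ almost surely, and $\E U=\E U'$. Since $y\ne y'$, the equality of the means shows that $g$ is not monotone.

We claim that, along a further subsequence, there are $c,C>0$ with $f_j(u)\ge c|u|$ for all $|u|\ge C$ and all $j$. If $\inf_j\Delta_j>0$, this follows from the growth of $f$. Otherwise we may assume $\Delta_j\to0$. Then $g$ is linear on each half-line, and its slopes are the one-sided derivatives of $f$ at $0$. As $g$ is quasi-convex and not monotone, the left derivative is negative and the right one is positive. Quasi-convexity and growth of $f$ then give $f(u)\ge c|u|$ for all $u$, which proves the claim.

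By the claim, $u^2\le4c^{-2}(f_j(u)-y_j)^2$ for all $u$ outside a fixed interval, and likewise with $y_j'$. So $U_j^2$ and $U_j'^2$ are uniformly integrable, and $\E U^2=\E U'^2$. Say $y<y'$. The set $\{g\le y\}$ is a compact interval $[a,b]$. The quadratic $(u-a)(u-b)$ is at most zero on the support of $U$ and positive on the support of $U'$. This is impossible, because $U$ and $U'$ have the same first two moments.\qed

\end{document}
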